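# QTOM: Robust Out-of-distribution Detection Must Remember the Uninformative Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary outliers can replace scarce in-distribution data when learning a robust out-of-distribution (OOD) detector. Usually only a small fraction ν of them is informative, and outlier mining tries to keep that fraction and discard the rest. We determine how much can be discarded in the $d$-dimensional Gaussian model of Chen, Li, Wu, Liang and Jha, when the uninformative outliers are arbitrary. A simple detector, *Query-time Outlier Mining* (QTOM), stores $O(d/\nu)$ random outliers in $\tilde O(d^2/\nu)$ bits and needs one in-distribution example. Our main result is that no mining rule does substantially better. For $\nu=d^{-\Theta(1)}$, margin $d^{o(1)}$ and Gaussian informative outliers, every learner with $d^{1-\Omega(1)}$ in-distribution examples needs **epochs × memory $\ge d^{2-o(1)}/\nu$**. This holds for a sequentially scanned pool of any polynomial size, for any architecture, and with unlimited computation. The same bound holds for list-decodable mean estimation.

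## 1 Introduction

A robust OOD detector must accept typical inputs and reject every input that is far from the training distribution, including those chosen by an adversary. Large pools of auxiliary outliers help with this task [16], but most points in such a pool are uninformative. Chen et al. [3] therefore proposed ATOM, which mines the pool during training. In a Gaussian model with margin γ, they showed that mining lowers the number of in-distribution examples from $d/\gamma^2$ to $d/\gamma^4$.

In their analysis, the useless outliers can be recognized by their distance from a rough estimate of the mean. This leaves open whether informative outliers can be mined when the rest of the pool resembles them. One might hope that repeated training and mining gradually separates the two, so that a large pool can be distilled into a small model.

We show that this is impossible in general. A learner that is told which outliers are informative needs $\tilde O(d)$ bits, since it can average them. A learner that must find them needs, up to a factor $d^{o(1)}$, enough memory to store $d/\nu$ raw outliers. With that much memory, it can store a random sample and postpone mining until the test input is known.

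Our **key contributions** are the following:

- We prove an unconditional memory lower bound of $d^{2-o(1)}/\nu$ for robust OOD detection from any polynomial-size pool (Theorem 2).
- We match it with QTOM, which runs in linear time and uses one in-distribution example (Proposition 1).
- We develop a multi-pass lower bound for Gaussian hidden-direction problems that gains the inverse of the signal's weight (Proposition 7). The closest earlier bound [20] is for one pass and never exceeds $d^2$ bits.

## 2 Preliminaries

The learner receives $n$ examples from an in-distribution $P_X$ on $\mathbb R^d$ and a *pool* of $N$ outliers from a distribution $U_{\rm mix}$. All samples are independent.

**Robust out-of-distribution detection.** A detector $G:\mathbb R^d\to\{-1,1\}$ accepts $x$ if $G(x)=1$. As in [3], for an attack budget ε and a family $\mathcal Q$ of test OOD distributions, let
$$\mathrm{FNR}(G)=\Pr_{x\sim P_X}[G(x)=-1],\qquad \mathrm{FPR}(G;\mathcal Q)=\sup_{Q\in\mathcal Q}\ \mathbb E_{x\sim Q}\max_{\|x'-x\|_\infty\le\epsilon}\mathbb I[G(x')=1].$$

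**Learning with bounded memory.** The pool is arranged in a row. The learner starts and ends to the left of the row, and moves between neighboring positions along a fixed itinerary. On each move it carries a bit string of prescribed length, called its *state*.

At each position it reads the outlier, performs any computation, and may leave a note of any size for later visits to that position. Random coins and the in-distribution examples are always available for free. The detector is any function of these and the final state.

The *memory cost* $S$ is the largest total number of bits carried across any one boundary between positions. For example, $p$ epochs with an $s$-bit model cost at most $2ps$.

**Remark.** The model allows adversarial training, a stored score for every outlier, and selection by score quantiles as in ATOM. It does not allow free random access or free reshuffling of outliers that have already been read.

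## 3 Method

**Method overview: a conceptual example.** Let $u$ be an in-distribution example, and let the informative outliers be symmetric about the mean μ. If a test input $x$ is much farther from μ than $u$ is, then a constant fraction of the informative outliers is noticeably closer to $u$ than to $x$. These outliers are witnesses against $x$, and which ones they are depends on $x$.

If $x$ is another in-distribution example, every fixed point is almost equally far from $x$ and $u$. Hence even an adversarially designed pool has few witnesses against it.

### 3.1 QTOM: Query-time Outlier Mining

> **Algorithm 1: QTOM**
>
> **Input:** example $u$, outliers $\tilde x_1,\dots,\tilde x_N$, parameters $\nu,R,t$.
>
> 1. For each $i$ with $\|\tilde x_i-u\|\le R$, store the nearest point $\hat x_i$ of the grid $u+\frac{t}{8\sqrt d}\mathbb Z^d$.
> 2. Given a query $x$, mine the witnesses $\{i:\|x-\hat x_i\|>\|u-\hat x_i\|+t/2\}$.
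> 3. Reject $x$ if there are at least $\nu N/8$ witnesses. Otherwise accept it.

## 4 Theoretical Analysis

**Results overview.** **First**, we show that QTOM is robust whatever the uninformative outliers are. **Second**, we show that its memory cost is nearly optimal, even against learners with far more data. All proofs are in Appendix A.

### 4.1 Setup

**Data model.** We use the model of [3] with unit variance and a more general pool. Fix a constant $\sigma_o\ge1$, on which other constants may depend. Let $0<\nu\le1/2$ and $\gamma\le\sqrt d$.

- **In-distribution data.** $P_X=\mathcal N(\mu,I)$, with μ unknown.
- **Test OOD data.** $\mathcal Q=\{Q:Q(B(\mu,\tau))\le\epsilon_\tau\}$, where $\tau=\sqrt d+\gamma+\epsilon\sqrt d$ and $B$ denotes a closed Euclidean ball.
- **Auxiliary data.** $U_{\rm mix}=\nu V+(1-\nu)V'$. The informative part $V$ is symmetric about μ and satisfies $\mathbb E_V\|\tilde x-\mu\|^2\le\sigma_o^2d$. The part $V'$ is arbitrary.

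We assume $\epsilon\sqrt d\le\gamma$, which follows from the hypotheses of [3, Proposition 1].

**Metrics.** Let $A$ be the acceptance region of $G$. Then
$$A\subseteq B(\mu,\sqrt d+\gamma)\ \Rightarrow\ \mathrm{FPR}\le\epsilon_\tau,\qquad \mathrm{FPR}<1\ \Rightarrow\ A\subseteq B(\mu,\sqrt d+2\gamma).\tag{1}$$
The first implication is the triangle inequality. For the second, take $Q$ to be a point mass.

### 4.2 Learning with Query-time Outlier Mining

**Proposition 1 (Error bound for QTOM).** *Let $\gamma\ge C\sqrt{\log(1/\nu)}$ and $N=\lceil Cd/\nu\rceil$ for a large constant $C$. Run QTOM with $R=(2\sigma_o+2)\sqrt d$ and $t=\gamma/(4\sigma_o+4)$. For a constant $c>0$, with probability at least $1-e^{-c\gamma^2}$,*
$$\mathrm{FNR}(G)\le e^{-c\gamma^2},\qquad \mathrm{FPR}(G;\mathcal Q)\le\epsilon_\tau.$$
*The memory cost is $O(d^2\log d/\nu)$. Training and each query take $O(Nd)$ arithmetic operations.*

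The informative outliers of [3] have density at least η times uniform on a sphere. The proposition covers that pool with ν replaced by νη.

### 4.3 Learning with Training-time Outlier Mining

QTOM may spend all but a ν fraction of its memory on uninformative points. Our main result shows that this cannot be avoided.

**Theorem 2 (Memory lower bound).** *For every $\alpha\ge1$ and $\delta\in(0,1)$ there is $\kappa>0$ such that the following holds for all large $d$. Suppose that $2\le\gamma\le\min(d,1/\nu)^\kappa$, and consider any learner with*
$$n\le d^{1-\delta},\qquad N\le d^\alpha,\qquad S\le \frac{d^{2-\delta}}{\nu}.$$
*There are a mean μ and a pool distribution with $V=\mathcal N(\mu,\sigma_o^2I)$ for which*
$$\Pr\big[\mathrm{FNR}(G)\le\tfrac12\ \text{ and }\ \mathrm{FPR}(G;\mathcal Q)<1\big]\le\exp(-d^{1-\delta}).$$

Since δ is arbitrary, Proposition 1 and Theorem 2 give a tight answer.

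**Corollary 3 (Optimal memory).** *Let $\nu=d^{-\Theta(1)}$, $C\sqrt{\log(1/\nu)}\le\gamma\le d^{o(1)}$, $1\le n\le d^{1-\Omega(1)}$ and $Cd/\nu\le N\le d^{O(1)}$. The least memory cost of a learner that achieves $\mathrm{FNR}\le1/2$ and $\mathrm{FPR}\le\epsilon_\tau<1$ with probability $2/3$ on every instance is $d^{2\pm o(1)}/\nu$.*

For example, when $\nu=d^{-3}$ the answer is $d^{5\pm o(1)}$ bits, although the ideal detector is a ball with $d+1$ parameters. Increasing the pool from $d^4$ to $d^{100}$ points does not change the exponent. The restriction on $n$ is necessary, because $O(d/\gamma^2)$ examples suffice without any pool [3].

**Corollary 4 (List-decodable mean estimation).** *Under the hypotheses of Theorem 2, suppose the learner instead outputs at most $e^d$ vectors. For some instance with $V=\mathcal N(\mu,\sigma_o^2I)$, one of them is within γ of μ with probability at most $\exp(-d^{1-\delta})$.*

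**Why mining fails.** We choose the uninformative outliers to cancel the first few moments of the informative ones. We then expand the likelihood ratio of the pool into terms that involve $j$ outliers at a time.

The first step shows that an arbitrary $S$-bit summary of the pool has almost no correlation with these terms when $j$ lies between roughly $\nu S/d$ and $d^{1-\delta}$. Here $\nu S/d$ is the number of informative points in a random sample that fits in memory. The second step uses the memory bound on subintervals of the pool to remove all terms with larger $j$. What remains is too weak to locate μ.

**Remark.** The hard instance uses a Gaussian shell for $V$, whereas [3] uses an exact sphere. We do not prove the lower bound for the exact sphere. Also, the bound concerns memory used while learning, not the size of the final detector.

## 5 Related Work

**OOD detection with auxiliary data.** Outlier exposure was introduced in [16], and mining for robust detection in [3]. The authors of [7] analyze a filter for unlabeled data under separability conditions. Nearest-neighbor detectors [23] also consult stored points at test time, but those points are in-distribution.

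**Learning from untrusted data.** Combining a few trusted points with a mostly corrupted pool is the semi-verified setting of [2]. Known algorithms first list-decode the mean [2, 4, 6]. At accuracy $O(\sqrt{\log(1/\nu)})$ this takes quasi-polynomial time, and statistical query lower bounds indicate that polynomial time is impossible [6]. QTOM avoids this cost because it does not estimate the mean. Our hard instance follows the moment-matching approach of [5, 6].

**Memory lower bounds.** Raz [21] proved that learning parities needs quadratic memory or exponentially many samples. Later work treats more general problems [14], multiple passes [18, 25], and noisy parities, where a weaker signal also increases the memory needed [13].

The closest work is by Pensia, Gupta, Verchand, Sharan and Vedantam [20]. They prove an $\Omega(d^2/N^{4/k})$ bound for one-pass testing of certain hidden-direction distributions with bounded likelihood ratio and $k-1$ matched moments. Proposition 7 concerns recovery for a different class. It has the same dependence on $N$, allows many passes and unbounded likelihood ratios, and gains the inverse signal weight, which makes Corollary 3 tight. Dudeja and Hsu [8] bound the product of samples, passes and memory for sufficiently weak signals. Their memory bound therefore falls in proportion to the sample size.

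**Proof techniques.** We use crossing sequences [17] and low-degree truncation of a likelihood ratio [15]. Degree truncation for branching programs appears in [10]. Lemma 5 is in the spirit of decompositions by exponential tilting [9] and density-restoring partitions [12].

## 6 Conclusion

We determined, up to a factor $d^{o(1)}$, the memory needed to learn a robust OOD detector from few in-distribution examples and a polynomial-size pool. In the worst case, mining during training saves almost nothing over storing a random sample of outliers and mining it at test time. Large savings therefore require assumptions on the uninformative outliers, such as those in [3]. It remains open whether the lower bound survives free reshuffling between epochs.

# Supplementary Material

## A Theoretical Analysis

Constants $C,c>0$ may change between occurrences. They may depend on $\sigma_o$ and on the fixed parameters $k,\alpha,\delta$. Unmarked matrix norms are operator norms, and $X_T$ denotes the rows of $X$ indexed by $T$. We use three standard facts about standard Gaussian variables.

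- **(F1)** [1] An $L$-Lipschitz function exceeds its mean by $y$ with probability at most $e^{-y^2/(2L^2)}$. The $y$-neighborhood of a set of measure at least $1/4$ has measure at least $1-4e^{-y^2/4}$.
- **(F2)** [19] A real polynomial $P$ of degree $m$ satisfies $\|P\|_2\le3^m\|P\|_1$.
- **(F3)** [11] Let $X$ be an $N\times d$ Gaussian matrix, $0<\rho\le1$ and $j\log(eN)\le c\rho^2d$. With probability at least $1-2e^{-c\rho^2d}$, all $|T|\le j$ satisfy $\|X_TX_T^\top/d-I\|\le\rho$.

### A.1 Learning with Query-time Outlier Mining

*Proof of Proposition 1.* Let $D_i(x)=\|x-\tilde x_i\|-\|u-\tilde x_i\|$. Rounding changes this difference by at most $t/4$.

For fixed $\tilde x_i$ and independent $x,u\sim P_X$, the function $D_i$ is centered and $\sqrt2$-Lipschitz. So $i$ is a witness with probability at most $e^{-t^2/64}$. Markov's inequality gives $\mathbb E\,\mathrm{FNR}\le(8/\nu)e^{-t^2/64}$, and a second application gives the claimed bound on FNR.

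For the FPR, consider the sets
$$\{\tilde x:\langle w,\tilde x-\mu\rangle\le0,\ \|\tilde x-\mu\|\le2\sigma_o\sqrt d\},\qquad w\in\mathbb R^d.$$
By symmetry and Markov's inequality, each has $V$-measure at least $3/8$. Their VC dimension is at most $d+1$. By Chernoff's bound and uniform convergence [22], with probability at least $1-2e^{-d}$, at least $\nu N/2$ outliers come from $V$ and each set contains at least a quarter of them. Also, $\|u-\mu\|\le\sqrt d+\gamma/2$ with probability at least $1-e^{-\gamma^2/8}$.

On these events, take any $x$ with $\|x-\mu\|>\sqrt d+\gamma$, and put $w=x-u$. Each of the at least $\nu N/8$ outliers in the corresponding set is within $R$ of $u$, and satisfies
$$\|x-\tilde x_i\|^2-\|u-\tilde x_i\|^2\ge\|x-\mu\|^2-\|u-\mu\|^2>\gamma\sqrt d+\tfrac34\gamma^2\ge2tR+t^2.$$
Thus $D_i(x)>t$ for all of them, and $x$ is rejected. Now apply (1). Each stored point takes $O(d\log d)$ bits. ∎

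### A.2 What an S-bit Summary Can See

Fix an even $k\ge2$. Let $v=g/\sqrt d$, where $g\sim\mathcal N(0,I_d)$ is conditioned on $1/2\le\|v\|\le2$. For large $d$, this conditioning at most doubles the expectation of a nonnegative function.

Let β be a signed measure on $[-b,b]$, where $b\ge1$, with total variation at most $\lambda\le1$. Define
$$h_v(x)=\int\partial_\theta^k\exp\!\big(\theta\langle v,x\rangle-\theta^2\|v\|^2/2\big)\,d\beta(\theta),\qquad h_T=\prod_{i\in T}h_v(x_i).\tag{2}$$
Under the *null law* $\mathbb P_0$, the matrix $X$ with rows $x_1,\dots,x_N$ is standard Gaussian and independent of $v$. Conditional expectations and norms of functions of $(v,X)$ refer to this law. For every $v$, the function $h_v$ has mean zero. Put
$$\rho=\tfrac12N^{-2/k},\qquad \Gamma=b^2+\log d.$$

We first split any event into parts that are concentrated around centers of small norm.

**Lemma 5.** *Let $P$ be a standard Gaussian measure, $0\le f\le1$ and $0<\tau_0<1$. Then $f$ is a finite sum $f_0+f_1+\dots+f_m$ of nonnegative functions with $\int f_0\,dP\le\tau_0$ and the following property. Each $f_l$, $l\ge1$, has a center $\bar X$ in the closed convex hull of $\{f>0\}$ such that $\|\bar X\|_2^2\le8\log(1/\tau_0)$ and, under the law proportional to $f_l\,dP$,*
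$$\Pr[\langle Z,X-\bar X\rangle\ge y]\le2e^{-y^2/4}\quad\text{for all unit }Z\text{ and }y\ge0.\tag{3}$$

*Proof.* Suppose $\int f\,dP>\tau_0$, and let
$$\Phi(Z)=\int f(X)\exp\big(\tfrac12\langle Z,X\rangle-\tfrac14\|Z\|_2^2\big)\,dP(X).$$
We have $\Phi(0)>\tau_0$ and $\Phi(Z)\le e^{-\|Z\|_2^2/8}$. So Φ has a maximizer $\bar X$, which satisfies the norm bound.

Consider the law proportional to $f e^{\langle\bar X,X\rangle/2}dP$. Under it, the inequality $\Phi(\bar X+Z)\le\Phi(\bar X)$ reads
$$\mathbb E\,e^{\langle Z,X-\bar X\rangle/2}\le e^{\|Z\|_2^2/4}.$$
Hence this law has mean $\bar X$ and satisfies (3) without the factor 2. In particular, it gives probability at least $1/2$ to the event $E=\{\langle\bar X,X-\bar X\rangle\le2\|\bar X\|_2\}$. Set
$$f_1=f\cdot\exp\big(\tfrac12\langle\bar X,X-\bar X\rangle-\|\bar X\|_2\big)\,\mathbb I_E\le f.$$
Then $f_1$ satisfies (3). Its integral is at least $\frac12\tau_0\exp(-\|\bar X\|_2^2/4-\|\bar X\|_2)$, which is bounded below in terms of $\tau_0$ alone. Repeating with $f-f_1$ therefore terminates. ∎

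**Lemma 6 (Level inequality).** *There are $\lambda_0,c_0,C>0$, depending only on $k$, such that the following holds for large $d$. Let $\lambda\le\lambda_0$, $b^2\rho\le1$ and $1\le j\le c_0\rho^2d/\Gamma$. For every function $\Pi(X)$ with at most $2^S$ values,*
$$\sum_{|T|=j}\big\|\mathbb E[h_T\mid\Pi,v]\big\|_1\le8^{-j}\exp\big(C(1+\lambda S/d)\big).$$

*Proof.* The condition on $j$ implies $\rho\ge d^{-1/2}$ and $N\le d^{k/4}$. For complex θ, the exponential in (2) has $L^2(x)$ norm $e^{|\theta|^2\|v\|^2/2}$. Cauchy's estimate on unit circles therefore gives
$$\sum_{|T|=j}\|h_T\|_2\le\big(Nk!\,e^{8b^2}\big)^j\le e^{C\Gamma j}.\tag{4}$$

**Step 1: reduction to one part.** Let $J=\lceil j/\rho\rceil$. Call $X$ *typical* if
$$\|X_TX_T^\top/d-I\|\le\rho\ \text{ for }|T|\le j,\qquad\|X_T\|^2\le2d\ \text{ for }|T|\le J.$$
By (F3), this fails with probability at most $4e^{-c\rho^2d}$.

For each value of Π, apply Lemma 5 to the indicator of the typical matrices with that value, taking $\tau_0=2^{-S}e^{-d}$. The atypical matrices and all the remainders $f_0$ have total mass at most $5e^{-c\rho^2d}$. By Cauchy–Schwarz and (4), they contribute at most $8^{-j}$ to the sum if $c_0$ is small.

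By the triangle inequality, it remains to bound
$$\sum_{|T|=j}\mathbb E_g\big|\mathbb E_Xh_T\big|,\tag{5}$$
where $X$ follows the law of one part and $g$ is an unconditioned Gaussian. Such an $X$ is always typical. By Lemma 5 and convexity, its center satisfies
$$\|\bar X\|_F^2\le8(S+d),\qquad\|\bar X_T\|^2\le2d\ \text{ for }|T|\le J.\tag{6}$$

Let $g_1,g_2$ be fresh standard Gaussian vectors, and define
$$z=\bar X(g_1+\mathrm ig_2)/\sqrt{2d}\in\mathbb C^N,\qquad P_T=\prod_{i\in T}(|z_i|^2+\rho)^{k/2}.$$

**Step 2: one set $T$.** We show that
$$\mathbb E_g|\mathbb E_Xh_T|\le(C\lambda)^j\,\mathbb EP_T.\tag{7}$$
Let $X'$ be an independent copy of $X$. Let $Y,Y',\bar Y$ be $X_T,X'_T,\bar X_T$ divided by $\sqrt d$, and let $K=\bar Y\bar Y^\top$. For $\xi\in\mathbb C^T$ put
$$F_\xi(Y)=\exp\big(\xi^\top Yg-\xi^\top\xi\,\|g\|^2/(2d)\big).$$
Write $\partial_w$ for $\prod_{i\in T}\partial_{w_i}^k$, evaluated at $w=0$. Then $h_T=\int\partial_wF_{\theta+w}(Y)\,d\beta^{\otimes T}(\theta)$. So it suffices to prove $\mathbb E_g|\psi|\le C^j\,\mathbb EP_T$ for each $\theta\in[-b,b]^T$, where $\psi(g)=\mathbb E_X\partial_wF_{\theta+w}(Y)$.

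Put $g_0=\bar Y^\top\theta$, $\xi=\theta+w$ and $\xi'=\theta+w'$. Cauchy–Schwarz with the weight $e^{\langle g_0,g\rangle}$ gives
$$(\mathbb E_g|\psi|)^2\le e^{\|g_0\|^2/2}\,\mathbb E_g\big[\psi^2e^{-\langle g_0,g\rangle}\big]=\mathbb E_{X,X'}\,\partial_w\partial_{w'}\mathcal Z,\tag{8}$$
where $\mathcal Z=e^{\|g_0\|^2/2}\,\mathbb E_g[F_\xi(Y)F_{\xi'}(Y')e^{-\langle g_0,g\rangle}]$.

This is a Gaussian integral. With $m=Y^\top\xi+Y'^\top\xi'-g_0$ and $\chi=\xi^\top\xi+\xi'^\top\xi'$,
$$\mathcal Z=e^{\|g_0\|^2/2}\,(1+\chi/d)^{-d/2}\exp\frac{m^\top m}{2(1+\chi/d)}.$$
On the polydisc $|w_i|,|w'_i|\le\rho^{-1/2}$, the quantities $\|\xi\|^2$, $\|\xi'\|^2$, $\|\theta\|^2$, $|\chi|$ and $\|m\|^2$ are all at most $Cj/\rho\le d/2$. Expanding in $\chi/d$ has error $O(j^2/(\rho^2d))=O(j)$, so
$$\begin{aligned}\log\mathcal Z={}&\tfrac12\xi^\top(YY^\top-I)\xi+\tfrac12\xi'^\top(Y'Y'^\top-I)\xi'\\&+\xi^\top YY'^\top\xi'-\xi^\top Y\bar Y^\top\theta-\xi'^\top Y'\bar Y^\top\theta+\theta^\top K\theta+O(j).\end{aligned}\tag{9}$$

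Let $\mathcal H$ be the event that the three matrices
$$(Y-\bar Y)\bar Y^\top,\qquad(Y'-\bar Y)\bar Y^\top,\qquad(Y-\bar Y)(Y'-\bar Y)^\top$$
have norm at most ρ. In each product, the right factor has norm at most 3 and is independent of the left factor. Applying (3) to pairs of vectors from a $1/4$-net of the unit sphere [24] gives $\Pr[\mathcal H^c]\le6\cdot9^{2j}e^{-c\rho^2d}$.

On $\mathcal H$, the matrices $YY'^\top$, $Y\bar Y^\top$ and $Y'\bar Y^\top$ are within $3\rho$ of $K$. Replacing them by $K$ in (9) costs $O(j)$, and the terms containing θ cancel:
$$\mathcal Z=\exp(w^\top Kw'+\Psi),\qquad|\Psi|\le Cj.$$
Here Ψ is analytic on the polydisc. Moreover, $e^{w^\top Kw'}=\mathbb E_z\exp(w^\top z_T+w'^\top z_T^*)$, where $*$ denotes entrywise conjugation. For fixed $z$, apply Cauchy's estimate with radii $(|z_i|^2+\rho)^{-1/2}$ in both $w_i$ and $w_i'$. This gives
$$|\partial_w\partial_{w'}\mathcal Z|\le(k!)^{2j}e^{Cj}\,\mathbb EP_T^2\quad\text{on }\mathcal H.$$

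On $\mathcal H^c$, use radii 1. By (9), the derivative is at most $(k!)^{2j}e^{Cb^2j}$. For small $c_0$,
$$e^{Cb^2j}\Pr[\mathcal H^c]\le\rho^{kj}\le\mathbb EP_T^2.$$
Thus (8) gives $\mathbb E_g|\psi|\le C^j\|P_T\|_2$. Since $P_T$ is a nonnegative polynomial of degree at most $kj$ in $(g_1,g_2)$, (F2) proves (7).

**Step 3: the sum over $T$.** Let $C_1$ be a large constant and $\lambda_0=1/C_1$. Let $\mathcal B$ contain each index independently with probability $C_1\lambda$. Then
$$\sum_{|T|=j}\lambda^j\,\mathbb EP_T=C_1^{-j}\,\mathbb E\sum_{T\subseteq\mathcal B,\,|T|=j}P_T.$$
Let $\mathcal R=\max\{\|z_T\|:T\subseteq\mathcal B,\ |T|\le J\}$ and $\tilde z=z/\sqrt{1+\mathcal R^2/j}$. Any $J$ or fewer coordinates of $\tilde z$ in $\mathcal B$ have squared norm at most $j$. So fewer than $J$ of them satisfy $|\tilde z_i|^2>\rho$, and these have squared norm at most $j$ in total.

Using $1+y^{k/2}\le e^{ky/2}$ for these coordinates, and $N(2\rho)^{k/2}=1$ for the others, we get
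$$\prod_{i\in\mathcal B}\big(1+(|\tilde z_i|^2+\rho)^{k/2}\big)\le e^{kj+1}.$$
Consequently,
$$\sum_{T\subseteq\mathcal B,\,|T|=j}P_T\le(1+\mathcal R^2/j)^{kj/2}e^{kj+1}\le C^je^{\mathcal R^2/8}.$$

By (6), $\mathcal R$ is a 1-Lipschitz function of $(g_1,g_2)$. Its squared mean is at most $\sum_{i\in\mathcal B}s_i$, where $s_i=\|\bar X_i\|^2/d\le2$. Hence (F1) gives $\mathbb E_ze^{\mathcal R^2/8}\le2\exp(\sum_{i\in\mathcal B}s_i/4)$. Averaging over $\mathcal B$ bounds this by
$$2\exp\Big(\tfrac12C_1\lambda\sum_is_i\Big)\le2\exp\big(4C_1\lambda(1+S/d)\big).$$

Therefore (5) is at most $2(C/C_1)^j\exp(4C_1\lambda(1+S/d))$, with $C$ independent of $C_1$. Take $C_1=8C$. ∎

### A.3 Learning a Hidden Direction with Bounded Memory

Suppose that $1+h_v\ge0$ for all $v$ in the support of the prior. Under the *planted law* $\mathbb P_1$, given $v$, the rows are independent with density $1+h_v$ relative to $\mathcal N(0,I)$.

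**Proposition 7.** *Fix an even $k\ge2$ and $\delta\in(0,1)$. There is $\kappa_0>0$ such that the following holds for large $d$. Let $1\le b\le d^{\kappa_0}$, $\lambda\le\lambda_0$, $N\ge d$ and $\Delta:=d^{1-\delta}N^{-4/k}\ge1$. Consider a deterministic learner on the pool $X$ with memory cost*
$$S\le\frac{d\Delta}{\lambda}=\frac{d^{2-\delta}}{\lambda N^{4/k}}.$$
*If an event $\mathcal E$ is determined by $v$ and the final state, and $\mathbb P_0(\mathcal E)\le\exp(-\Delta d^{\delta/2})$, then $\mathbb P_1(\mathcal E)\le e^{-\Delta}$.*

*Proof.* Set
$$H=\lceil2k/\delta\rceil,\qquad \kappa_0=\frac{\delta}{8(H+1)},\qquad r=\lceil N^{1/H}\rceil,\qquad D=\Big\lfloor\frac{c_0\rho^2d}{r\Gamma}\Big\rfloor.$$
Since $d\le N\le d^{k/4}$, we have $r\le2d^{\delta/8}$ and $b^2\rho\le1$. Also $\Gamma\le2d^{2\kappa_0}$ and $D\ge1$.

**Step 1: a slightly higher moment.** Let Π have at most $2^{(r+1)S}$ values. Let $\mathcal T$ be any family of sets of size $j\le rD$. Interpolate between the $L^1$ bound of Lemma 6 and the $L^2$ bound (4). With $\omega=c/\Gamma\le1/6$ and $1/q=1-\omega$, this gives
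$$\Big\|\mathbb E\Big[\sum_{T\in\mathcal T}h_T\,\Big|\,\Pi,v\Big]\Big\|_q\le M2^{-j-1},\qquad M:=\exp(C\Delta d^{\delta/8}).\tag{10}$$
The case $j=0$ is trivial. Summing over $j$, any family of sets of size at most $rD$ gives norm at most $M$. If all the sizes also exceed $D$, it gives norm at most $M2^{-D}$.

**Step 2: crossing sequences.** Let $W_i$ list all states carried across the boundary after position $i$, for $0\le i\le N$. It has at most $2^S$ values, and $W_0$ includes the final state. For an interval $I=(i,i']$, put $\Pi_I=(W_i,W_{i'})$ and
$$L_I=\sum_{T\subseteq I}h_T\ge0,\qquad L'_I=\sum_{T\subseteq I,\,|T|\le D}h_T,\qquad e_I=\big\|\mathbb E[L_I-L'_I\mid\Pi_I,v]\big\|_1.$$
Here $L_I$ is the likelihood ratio of the rows in $I$.

Split $I$ into at most $r$ consecutive intervals $I_l$, and let Π collect all their boundary lists. A prescribed value of Π occurs exactly when each $I_l$, and the complement of $I$, produces the prescribed outgoing states from the prescribed incoming ones. This follows by induction along the itinerary, since notes stay at their positions.

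These conditions involve disjoint sets of rows. So the blocks $X_{I_l}$ are independent given Π, and each has the same law as it does given $\Pi_{I_l}$ alone.

**Step 3: merging intervals.** Let $a_l=\mathbb E[L_{I_l}\mid\Pi,v]\ge0$ and $a'_l=\mathbb E[L'_{I_l}\mid\Pi,v]$. By Step 2, $\|a_l-a_l'\|_1=e_{I_l}$, and conditional expectations of products over blocks factorize. We use the pointwise inequality
$$\prod_la'_l-\prod_la_l\le\sum_l\min\big(|a'_l|,|a_l-a'_l|\big)\prod_{i\ne l}|a'_i|.\tag{11}$$
If some $a'_l\le0$, the $l$-th term on the right is $\prod_i|a'_i|$, which proves (11). Otherwise, replace each $a_l$ by $\min(a_l,a_l')$ and telescope.

The $l$-th term is at most
$$|a_l-a'_l|^\omega\Big(\prod_i|a'_i|+\prod_{i\ne l}|a'_i|\Big).$$
Both products have $L^q$ norm at most $M$ by (10). By Hölder's inequality, the term has expectation at most $2Me_{I_l}^\omega$.

Both products on the left of (11) have mean 1. So the $L^1$ norm of their difference is twice the expectation of its positive part. Finally, $\prod_lL'_{I_l}-L'_I$ is a sum of distinct terms $h_T$ with $D<|T|\le rD$. Since Π determines $\Pi_I$, we obtain
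$$e_I\le4rM\max_le_{I_l}^\omega+M2^{-D}.\tag{12}$$

**Step 4: iteration.** After $H$ rounds of splitting, every interval has at most one row and error zero. Induction on (12) gives
$$e_{(0,N]}\le(5rM)^2\,2^{-D\omega^H},\qquad D\omega^H\ge c\Delta d^{7\delta/8-2\kappa_0(H+1)}=c\Delta d^{5\delta/8}.$$
By Hölder's inequality and (10),
$$\mathbb P_1(\mathcal E)=\mathbb E[L_{(0,N]}\,\mathbb I_{\mathcal E}]\le e_{(0,N]}+M\,\mathbb P_0(\mathcal E)^\omega.$$
We have $\mathbb P_0(\mathcal E)^\omega\le\exp(-c\Delta d^{3\delta/8})$ and $\log(5rM)\le C\Delta d^{\delta/8}$. The sum is therefore at most $e^{-\Delta}$ for large $d$. ∎

### A.4 Learning with Training-time Outlier Mining

*Proof of Theorem 2.* We may assume $N=\lfloor d^\alpha\rfloor$. Choose an even $k\ge16\alpha/\delta$. We will apply Proposition 7 with $\delta/4$ in place of δ, so that $d^{1-\delta/2}\le\Delta\le d^{1-\delta/4}$.

**The hard pool.** Put $b=16\gamma$ and
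$$d\beta(\theta)=\frac{2\nu}{(k-1)!}\,(b-|\theta|)_+^{k-1}\,d\theta.$$
Its mass is at most $\lambda:=2\nu b^k$. Let $m=b\|v\|\ge1$ and $y=\langle v,x\rangle/\|v\|$. Taylor's formula with integral remainder gives
$$h_v(x)=2\nu\big(e^{my-m^2/2}+e^{-my-m^2/2}-p(y)\big),\qquad p(y)=2\sum_{i<k,\ i\text{ even}}\frac{m^i\,\mathrm{He}_i(y)}{i!},$$
where $\mathrm{He}_i$ are the Hermite polynomials.

Let $w=m|y|-m^2/2$. Then
$$2|p(y)|\le C(m+m|y|)^k\le C(m^{2k}+w_+^k)\le C'm^{2k}+e^w.$$
Since $\nu\le\gamma^{-1/\kappa}$ and $\gamma\ge2$, a small enough κ ensures $C'\nu(2b)^{2k}\le1$ and $\lambda\le\lambda_0$. Hence
$$1+h_v(x)\ge\nu e^w\ge\nu e^{my-m^2/2}.$$
So the planted distribution contains $\mathcal N(bv,I)$ with weight ν. Multiplying all rows by $\sigma_o$ gives a valid pool with $\mu=\sigma_obv$ and $V=\mathcal N(\mu,\sigma_o^2I)$.

Since $\gamma\le d^\kappa$, decreasing κ also ensures
$$b\le d^{\kappa_0},\qquad S\le d^{2-\delta}/\nu\le d\Delta/\lambda,\qquad n\|\mu\|^2\le\Delta/2.$$

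**A fixed detector succeeds for few means.** Suppose an acceptance region $A$ meets the success condition for some mean $\mu_0$ in the support of the prior. By Chebyshev's inequality, the set
$$A'=\big\{z:\ \mu_0+z\in A,\ \ \big|\|z\|-\sqrt d\big|\le4,\ \ |\langle z,\mu_0\rangle|\le4\|\mu_0\|\big\}$$
has standard Gaussian measure at least $\frac12-\frac18-\frac1{16}\ge\frac14$. By (F1), except with prior probability $8e^{-d/64}$, some $z\in A'$ has $\|z+g\|\le\sqrt d/4$.

For this $z$ and large $d$, we have $\langle z/\|z\|,-v\rangle\ge1/2$. Projecting onto $z/\|z\|$ and using $\|\mu_0\|=o(\sqrt d)$ gives
$$\|\mu_0+z-\mu\|\ge\|z\|-\frac{4\|\mu_0\|}{\|z\|}+\frac{\sigma_ob}{2}\ge\sqrt d-5+8\gamma>\sqrt d+2\gamma.$$
By (1), the detector fails for μ. Thus every fixed detector succeeds with prior probability at most $8e^{-d/64}$.

**Conclusion.** First draw the $n$ in-distribution examples from $\mathcal N(0,I)$, independently of everything else. Fix them and the learner's coins. Under $\mathbb P_0$, the detector is independent of $v$, so it succeeds with probability at most $8e^{-d/64}\le\exp(-\Delta d^{\delta/8})$. By Proposition 7, it succeeds on the planted pool with probability at most $e^{-\Delta}$.

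Now restore the examples' true law $\mathcal N(\mu,I)$. The likelihood ratio of this change has second moment $\mathbb E\,e^{n\|\mu\|^2}\le e^{\Delta/2}$. By Cauchy–Schwarz, the success probability, averaged over $v$, is at most
$$e^{-\Delta/4}\le\exp(-d^{1-\delta}).$$
Some $v$ satisfies the same bound. ∎

*Proof of Corollary 4.* A fixed vector is within γ of $\mu=16\sigma_o\gamma v$ with prior probability at most $2\Pr[\chi_d^2\le d/256]\le e^{-2d}$. A fixed list therefore succeeds with probability at most $e^{-d}$. Use this in place of the bound for a fixed detector in the preceding proof. ∎
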